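# Decomposing Mealy Machines into Hierarchies with Identical Machines and Few Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover a hierarchy from a flat Mealy machine with $n$ transitions, a question left open by Stefansson and Johansson. We let submachines be entered and left through several states, called ports. For a fixed input set and a fixed $k\ge2$, we give a polynomial-time algorithm that returns a hierarchy of depth $O(\log n)$, with at most $2k$ ports per machine, that flattens exactly to the given machine. The output competes with all $k$-port hierarchies at once. If one of them has total size $g$, with identical machines stored once, and largest machine size $b$, then the output has total size $O(b^2g\log^2n)$ and largest machine size $O(b)$. For a fixed number of cost values, the same bounds hold against hierarchical Mealy machines. We also treat the case where every machine must keep a single start state. There, the largest machine can be minimised exactly in polynomial time for each fixed input set, while for unrestricted input sets it is NP-complete to decide whether any nontrivial decomposition exists.

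**Index Terms.** Hierarchical finite state machine, decomposition, identical machines, approximation algorithm

## I. Introduction

### A. Motivation

Hierarchical state machines [2] describe a large system through small nested components. Stefansson and Johansson [1] showed how to exploit such a description for optimal planning. In their hierarchical Mealy machines (HiMMs), preprocessing scales with the number of distinct machines, and a query scales with the depth. Both also depend on the size of the largest machine.

These gains require that the hierarchy is known. The future work in [1] asks how to obtain one from a flat Mealy machine (MM), so that identical machines can be grouped. It also proposes allowing several start states per machine. We address the two questions together: *can an algorithm that sees only the flat machine find a hierarchy nearly as good as the best one a designer could have supplied?*

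### B. An illustrative example

Consider a robot that moves in both directions around a ring of $2^h$ locations, where $h\ge2$ and all costs are equal. Every proper set of two or more locations can be entered at two places. Hence every HiMM that flattens to the ring has a machine with $2^h$ states. With two ports, a segment can instead be built from two copies of a segment of half the length. This gives a description of size $O(h)$.

In a ring it is clear where to cut. In general, many cuts have a small interface, and cutting two copies of a component differently makes their parts distinct. The algorithm must therefore choose its cuts consistently across copies that it does not know in advance.

### C. Contribution

Our contribution has three parts.

First, we give a decomposition algorithm with simultaneous guarantees on total size, machine size, depth and number of ports (Theorem 1). For a fixed input set, it is an $O(\log^2n)$-approximation in total size against every hierarchy whose machines have bounded size. It uses up to twice as many ports, and its machines are larger by at most a constant factor.

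Second, we apply this to planning (Corollary 1). Suppose that a flat machine comes from an unknown HiMM with $m$ distinct machines, where machine size, input set and number of cost values are bounded. We recover a hierarchy on which preprocessing takes time $O(m\log^2n)$ and an optimal-cost query takes time $O(\log n\log\log n)$. This holds however deep the unknown HiMM is.

Third, we settle the complexity of minimising the largest machine when each machine has a single start state (Theorems 2 and 3). The problem is polynomial for every fixed input set. For unrestricted input sets, it is NP-hard to approximate within $|Q|^{1-\varepsilon}$, where $Q$ is the state set.

Throughout, a decomposition must reproduce the flat machine up to renaming of states, so states are neither duplicated nor merged. The output of Theorem 1 may have several start states per machine, and we give no size approximation whose output is an HiMM. The results are theoretical, and the constants are exponential in $k$.

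### D. Related work

Biggar, Zamani and Shames [3] decompose finite state machines without costs using a restricted class of modules, called thin. The acyclic-connected tree [4] decomposes a graph to speed up shortest-path computation. Neither minimises a description in which identical parts are shared.

Ported hierarchies are the hierarchical graphs of [5], also known as straight-line hyperedge-replacement grammars. For strings, the smallest grammar can be approximated within $O(\log n)$ [6], [7]. The same holds for linear grammars of trees of bounded rank [8]. For graphs, there are heuristics such as [9]. We know of no earlier polylogarithmic guarantee for general Mealy machines, even against hierarchies with machines of bounded size. On strings and trees, our bound is weaker than those of [6]–[8].

We borrow several ideas. Replacing blocks by earlier occurrences, one scale at a time, comes from block trees [10] and string attractors [11]. Cutting a copy out of a balanced grammar is due to Rytter [6]. Splitting into well-linked sets goes back to Robertson and Seymour [12], and Korhonen [13] uses such sets as the nodes of balanced decompositions. Lemma 4 is a form of the anti-isolation lemma in [14]. Our contribution is to connect these tools: well-linked sets can be aligned with an unknown hierarchy, and their first copies concentrate in a few places.

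### E. Outline

Section II formulates the problem. Section III presents the decomposition algorithm, and Section IV treats a single start state. Section V concludes. The proofs are collected in the Appendix.

### F. Notation

We write $\sigma=|\Sigma|$ for the number of inputs. Logarithms have base two. Except in Section IV and its proofs, $k$ and $\sigma$ are fixed, and the constants in $O(\cdot)$ depend only on them unless stated otherwise.

## II. Problem Formulation

### A. Mealy Machines

An MM is a tuple $M=(Q,\Sigma,\delta,\gamma,s)$ with a partial transition function $\delta$, a nonnegative cost $\gamma$ on each transition, and a start state $s$. We assume that all states are reachable from $s$. Each transition is an *arc* from $q$ to $\delta(q,a)$ with label $(a,\gamma(q,a))$. Let $E$ be the set of arcs, $n=|E|\ge2$, and $\kappa$ the number of distinct costs.

In an HiMM [1], a state of a machine may be refined by another machine, which is entered at its start state. An input that a machine does not support is passed upwards, and the first ancestor that supports it determines the target and the cost. One machine may refine many states.

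An HiMM $Z$ *decomposes* $M$ if its flat machine is $M$ up to renaming of states. Its *size* is the total number of states of its distinct machines. Its *width* is the largest number of states of one machine.

### B. Ported Hierarchies

**Definition 1 (Ported hierarchy).** A *ported machine* consists of:

1. a finite set of own states, some of which are listed as *ports*;
2. labelled arcs between own states;
3. *calls*, each naming a ported machine and attaching its ports to distinct own states.

A *ported hierarchy* is a finite set of ported machines with an acyclic call relation and a root without ports. It is *flattened* by repeatedly replacing each call with a fresh copy of the called machine, glued at the ports. It *decomposes* $M$ if the result is the labelled graph of $M$, up to renaming of states.

The size of a ported machine is its number of own states, arcs and calls. The *size* of a hierarchy is the sum of these sizes, and its *width* is their maximum. Its *depth* is the number of machines on a longest chain of calls. In a *$k$-port hierarchy*, every machine has at most $k$ ports. A flat state, including $s$, is specified by a chain of calls and an own state.

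This model contains HiMMs and supports the same kind of planning.

**Proposition 1.** *If an HiMM of size $g$ and width $b$ decomposes $M$, then so does a $(\sigma+1)$-port hierarchy of width at most $(2\sigma+1)b$ and size at most*
$$(2\sigma+1)\big(1+\kappa(\sigma+1)\big)^{\sigma}g.$$

**Proposition 2.** *A $k$-port hierarchy of size $g$, width $b$ and depth $h$ can be preprocessed in time $O(g\log 2b)$. The optimal cost between any two states is then found in time $O(bh\log 2bh)$.*

Proposition 2 is the usual summary construction, as in [1], [5]. It counts arithmetic on costs as unit time.

### C. Problem Statement

Given only $M$, we seek:

1. a ported hierarchy that decomposes $M$ and has small size, width and depth;
2. an HiMM of minimum width that decomposes $M$.

These are treated in Sections III and IV, respectively.

## III. Decomposition with Identical Machines

Fix $k\ge2$. For the analysis, also fix any $k$-port hierarchy that decomposes $M$. We call it the *competitor* and denote its size by $g$ and its width by $b$. One always exists, since $M$ itself is a hierarchy with one machine. The algorithm knows neither the competitor nor $g$ and $b$.

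The algorithm has three steps. Merge groups arcs into pieces with small interfaces. Locate moves each piece to its first copy. Assemble builds large pieces from smaller ones.

### A. Clusters

Let $A\subseteq E$. A state incident with an arc of $A$ is a *boundary state* of $A$ if it is also incident with an arc outside $A$. Otherwise it is *interior* to $A$. Let $\partial A$ be the set of boundary states and $\lambda(A)=|\partial A|$.

Link two arcs of $A$ when they share an interior state. The resulting classes are the *components* of $A$, and $A$ is *connected* if it has exactly one. We call $A$ *well-linked* if every partition $A=A_1\sqcup A_2$ satisfies
$$\max\{\lambda(A_1),\lambda(A_2)\}\ge\lambda(A).$$

**Definition 2 (Cluster).** A *cluster* is a connected, well-linked set $A\subseteq E$ with $\lambda(A)\le2k$.

Every single arc is a cluster, and so is $E$.

A set $A'$ is a *copy* of $A$ if there is an isomorphism of their labelled graphs that maps $\partial A$ onto $\partial A'$. Such an isomorphism maps every subset of $A$ to a copy of that subset, and it maps clusters to clusters.

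### B. Merge

Let $\mathcal P$ be a family of disjoint clusters. We call it *$\ell$-maximal* if no union of two or more members is a cluster with at most $\ell$ arcs. The procedure $\mathrm{Merge}(\mathcal P,\ell)$ replaces members by such a union, in any order, until the family is $\ell$-maximal.

An early merge might seem to prevent later ones. Well-linkedness limits this effect.

**Proposition 3.** *Every $\ell$-maximal partition of a set $A\subseteq E$ into clusters has $O\big(b(1+\lambda(A)+|A|/\ell)\big)$ members.*

### C. Locate

Order input words by length, and then lexicographically. The *key* of an arc $e$ is the least word whose trajectory from $s$ ends with $e$. Different arcs have different keys.

For a cluster $R$, fix any arc $e_R\in R$. Among all isomorphisms from $R$ onto a copy, choose one that minimises the key of the image of $e_R$. Its image $R^*$ is the *first copy* of $R$.

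**Proposition 4.** *Take any family of clusters with at least two arcs each. The union of their first copies equals the union of $O(g)$ of these first copies.*

The bound does not depend on the size of the family. This prevents the number of pieces from multiplying from one scale to the next.

### D. Assemble

A *cluster tree* is a rooted tree of clusters in which the leaves are single arcs and the children of each other node partition it. Algorithm 1 first finds a region $G_j$ for each scale, from the largest scale to the smallest. It then builds cluster trees in the opposite order.

**Algorithm 1: Decompose$(M,k)$**

1. Set $L=\lceil\log n\rceil$ and $G_L=E$.
2. For $j=L,\dots,1$:
   - Let $\mathcal R_j=\mathrm{Merge}(\{\{e\}:e\in G_j\},2^{j-1})$.
   - Let $G_{j-1}$ be the union of $R^*$ over all $R\in\mathcal R_j$ with $|R|\ge2$.
3. For $j=1,\dots,L$, build a cluster tree $T_j$ with root $E$:
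   - For each $R\in\mathcal R_j$ with $|R|\ge2$, take the maximal nodes of $T_{j-1}$ contained in $R^*$. Carry them and their subtrees to $R$ by the isomorphism.
   - Make each remaining arc of $E$ a one-node tree.
   - For $i=1,\dots,L$, apply Merge with threshold $2^i$ to the current roots. Each new cluster in the result becomes a node, whose children are the former roots inside it.
4. Turn each node $A$ of $T_L$ into a machine with ports $\partial A$. A leaf holds its arc, and any other node calls its children. A carried node reuses the machine of the node it was carried from.

All members of $\mathcal R_1$ are single arcs, so no tree $T_0$ is needed.

**Theorem 1 (Decomposition).** *Fix $\sigma$ and $k\ge2$. Algorithm 1 runs in time $n^{O(k)}$ and returns a $2k$-port hierarchy $H$ of depth at most $2\lceil\log n\rceil+1$ that decomposes $M$. For every $k$-port hierarchy of size $g$ and width $b$ that decomposes $M$,*
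$$\mathrm{width}(H)=O(b),\qquad \mathrm{size}(H)=O(b^2g\log^2n).$$

Taking $k=\sigma+1$ and applying Propositions 1 and 2 gives the following.

**Corollary 1.** *Fix $\sigma$ and $\kappa$. From $M$ alone, one can compute in polynomial time a ported hierarchy that decomposes $M$ and has the following property. If any HiMM of size $g$ and width $b$ decomposes $M$, then the computed hierarchy has size $O(b^2g\log^2n)$ and width $O(b)$. For bounded $b$, its preprocessing time is $O(g\log^2n)$ and its query time is $O(\log n\log\log n)$.*

## IV. Decomposition with a Single Start State

We now require the output to be an HiMM. An *entrance* of $S\subseteq Q$ is a state of $S$ that equals $s$ or has a predecessor outside $S$. Following [1], [3], a nonempty set $S$ is a *module* if it has one entrance and the following holds for every input $a$. If some $a$-arc leaves $S$, then every state of $S$ has an $a$-arc, and all $a$-arcs leaving $S$ have the same target and cost.

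The modules $Q$ and $\{q\}$ are *trivial*. Unlike [3], we do not require modules to be thin.

**Theorem 2.** *An HiMM of minimum width that decomposes $M$ can be computed in time $|Q|^{O(\sigma)}$.*

The running time cannot be made polynomial in $\sigma$ unless P = NP.

**Theorem 3.** *When the input set is unrestricted, it is NP-complete to decide whether an MM has a nontrivial module. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following cases:*

1. *some HiMM of width at most $|Q|^\varepsilon$ decomposes $M$;*
2. *every HiMM that decomposes $M$ has width $|Q|$.*

*Both statements hold even if all transitions are defined and have unit cost.*

## V. Conclusion

### A. Summary

With several start states, a useful hierarchy can be recovered from the flat machine alone. For a fixed input set and number of ports, one polynomial-time algorithm achieves logarithmic depth, width within a constant factor of any competitor, and size within a factor $O(b^2\log^2n)$. It uses at most twice as many ports. With a single start state, minimum width is computable in polynomial time for fixed input sets and is hard to approximate otherwise.

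### B. Future Work

We do not know whether the factor $b^2$ can be removed, or whether $\log^2n$ can be reduced to $\log n$ as for strings. Treating inherited exit costs as parameters might remove the dependence on $\kappa$. Approximating the smallest hierarchy when the output must be an HiMM also remains open.

## References

[1] E. Stefansson and K. H. Johansson, "Efficient planning in large-scale systems using hierarchical finite state machines," arXiv:2501.08918, 2025.

[2] D. Harel, "Statecharts: A visual formalism for complex systems," *Sci. Comput. Program.*, 1987.

[3] O. Biggar, M. Zamani and I. Shames, "Modular decomposition of hierarchical finite state machines," arXiv:2111.04902, 2021.

[4] E. Stefansson, O. Biggar and K. H. Johansson, "Faster shortest-path algorithms using the acyclic-connected tree," preprint, 2025.

[5] T. Lengauer and E. Wanke, "Efficient solution of connectivity problems on hierarchically defined graphs," *SIAM J. Comput.*, 1988.

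[6] W. Rytter, "Application of Lempel–Ziv factorization to the approximation of grammar-based compression," *Theor. Comput. Sci.*, 2003.

[7] M. Charikar et al., "The smallest grammar problem," *IEEE Trans. Inf. Theory*, 2005.

[8] A. Jeż and M. Lohrey, "Approximation of smallest linear tree grammar," *Inf. Comput.*, 2016.

[9] S. Maneth and F. Peternek, "Grammar-based graph compression," *Inf. Syst.*, 2018.

[10] D. Belazzougui et al., "Block trees," *J. Comput. Syst. Sci.*, 2021.

[11] D. Kempa and N. Prezza, "At the roots of dictionary compression: String attractors," *STOC*, 2018.

[12] N. Robertson and P. D. Seymour, "Graph minors. XIII. The disjoint paths problem," *J. Combin. Theory B*, 1995.

[13] T. Korhonen, "Dynamic treewidth in logarithmic time," *FOCS*, 2025.

[14] M. Pilipczuk and M. Wahlström, "Directed multicut is W[1]-hard, even for four terminal pairs," *ACM Trans. Comput. Theory*, 2018.

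[15] J. Chen, Y. Liu and S. Lu, "An improved parameterized algorithm for the minimum node multiway cut problem," *Algorithmica*, 2009.

[16] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015, Chapter 8.

## Appendix

### A. Ported Hierarchies

**Proof of Proposition 1.** Delete the transitions of the HiMM that are never executed from any flat state. Each remaining cost occurs in $M$.

The *environment* of an occurrence of a machine $N$ records what happens to each input that $N$ passes upwards. Either the system stops, or it pays some cost and moves to some target. A target is the flat start state of the occurrence or a state outside it. Give the former index $0$, and number the distinct outside targets from $1$ to at most $\sigma$. Recording only costs and indices leaves at most $(1+\kappa(\sigma+1))^\sigma$ environments.

Create a ported machine for each $N$ and each environment that occurs. It has one own state for each state $q$ of $N$, standing for the flat state reached on entering $q$. The start state is port $0$, and each outside target is one more port.

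An unrefined state receives its arcs from $N$ or, for unsupported inputs, from the environment. A refined state calls the appropriate version of its child, whose environment is determined in the same way. By induction on the hierarchy, this reproduces the flat arcs. A machine with $u$ states yields at most $u+\sigma$ own states and $\sigma u$ arcs and calls. ∎

**Proof of Proposition 2.** Process the machines from the leaves upwards. For each machine, tabulate the optimal costs between its ports within its own flattening. To do so, replace each call by its table, viewed as at most $k^2$ arcs, and run Dijkstra's algorithm from each port.

For a query, expand the calls on the two chains leading to the given states, and replace all other calls by their tables. A trajectory can enter and leave an unexpanded call only at its ports, so optimal costs are preserved. The resulting graph has size $O(bh)$, and one more run of Dijkstra's algorithm answers the query. ∎

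### B. Clusters

The function $\lambda$ is symmetric and submodular, as can be checked one state at a time. Hence
$$\lambda(X\cup Y)+\lambda(X\cap Y)\le\lambda(X)+\lambda(Y),\tag{1}$$
$$\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y).\tag{2}$$

We also use the following consequence of reachability. Take a trajectory from $s$ ending with an arc of $A$, and consider its longest final segment within $A$. This segment starts in $\partial A\cup\{s\}$. Thus every arc of $A$ is reachable within $A$ from that set.

Each component $C$ of $A$ is connected and has $\partial C\subseteq\partial A$. It therefore contains an arc whose tail lies in $\partial A\cup\{s\}$. Since $M$ is deterministic,
$$A\text{ has at most }\sigma(\lambda(A)+1)\text{ components.}\tag{3}$$

**Lemma 1 (Splitting).** *Let $\mathcal P$ partition $A$ into clusters, and let $\lambda(A)\le2k$. Then $A$ can be partitioned into $O(1)$ clusters, each a union of members of $\mathcal P$.*

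*Proof.* First split $A$ into its components. Each member of $\mathcal P$ is connected and so lies in one component.

Suppose that a component $D$ is not well-linked. Then $D=D_1\sqcup D_2$ with $\lambda(D_1),\lambda(D_2)<\lambda(D)$. Let $C\in\mathcal P$ meet both sides. Since $C$ is well-linked, we may assume $\lambda(C\cap D_1)\ge\lambda(C)$. As $C\setminus D_2=C\cap D_1$, inequalities (1) and (2) give
$$\lambda(D_1\cup C)\le\lambda(D_1),\qquad\lambda(D_2\setminus C)\le\lambda(D_2).$$
Move $C$ to $D_1$, and repeat until no member meets both sides. Both boundaries remain smaller than $\lambda(D)$, so neither side equals $D$.

Now recurse on $D_1$ and $D_2$. The boundary size drops at each level of the recursion, and (3) bounds the branching. We end with at most $(2\sigma(2k+1))^{2k+1}$ clusters. ∎

### C. Merge

Unfold the competitor into a tree. It has a node for each occurrence of a machine, and a leaf for each arc, attached to the occurrence that holds it. We also write $B$ for the set of arcs below a node $B$. Then $\lambda(B)\le k$, and $B$ has at most $b$ children.

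For an occurrence $B$, the children of $B$ together with $E\setminus B$ partition $E$. Two of these sets can share only own states of $B$. This gives:

**Observation.** *A connected set that meets two of these sets has an own state of $B$ in its interior.*

The next lemma adjusts the competitor to any partition into clusters without enlarging its interfaces.

**Lemma 2 (Alignment).** *Let $\mathcal P$ partition $E$ into clusters. Each member can be assigned a host node so that:*

1. *each node hosts at most $b$ members;*
2. *for every node $B$, the union $\tilde B$ of the members hosted at or below $B$ satisfies $\lambda(\tilde B)\le k$.*

*Proof.* Fix $C\in\mathcal P$. For $B\subseteq E$, let $x_C(B)$ count the states of $\partial C$ whose arcs in $C$ all belong to $B$. This number is monotone in $B$. Let $y_C(B)$ count the states of $\partial B$ that are interior to $C$. Then
$$\lambda(C\setminus B)=\lambda(C)-x_C(B)+y_C(B),$$
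and the same identity holds with $E\setminus B$ in place of $B$. Since $C$ is well-linked,
$$\min\{x_C(B),x_C(E\setminus B)\}\le y_C(B).\tag{4}$$

Start at the lowest node containing $C$. While some child $B$ satisfies $x_C(B)>x_C(E\setminus B)$, move to it. The final node is the host of $C$.

The host meets $C$, and none of its children contains $C$. A leaf therefore hosts at most one member. If the host is an occurrence, the Observation gives an own state of it that is interior to $C$. Different members have disjoint interiors, which proves claim 1.

For claim 2, we first show that
$$\begin{aligned}x_C(B)&\ge x_C(E\setminus B)&&\text{if }C\subseteq\tilde B,\\ x_C(B)&\le x_C(E\setminus B)&&\text{otherwise.}\end{aligned}\tag{5}$$
In the first case, either $B$ contains $C$, so that $x_C(E\setminus B)=0$, or the walk moved to $B$.

In the second case, monotonicity lets us assume that the parent of $B$ lies on the path from the root to the host. If the parent is the host, the stopping rule gives (5). Otherwise $B$ has a sibling $B'$ on that path, and
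$$x_C(B)\le x_C(E\setminus B')\le x_C(B')\le x_C(E\setminus B).$$

Now compare $\partial\tilde B$ with $\partial B$. No state of $\partial\tilde B$ is interior to a member. Hence at least $\sum_Cy_C(B)$ states of $\partial B$ are absent from $\partial\tilde B$.

Conversely, let $v\in\partial\tilde B\setminus\partial B$. If all arcs at $v$ lie in $B$, then $v$ is counted by $x_C(B)$ for some $C\not\subseteq\tilde B$. Otherwise all of them lie outside $B$, and $v$ is counted by $x_C(E\setminus B)$ for some $C\subseteq\tilde B$. By (4) and (5), there are at most $\sum_Cy_C(B)$ such states. Thus $\lambda(\tilde B)\le\lambda(B)\le k$. ∎

**Proof of Proposition 3.** Let $\mathcal P$ be the partition, and put $m=\lambda(A)+|A|/\ell$. Extend $\mathcal P$ to $E$ by single arcs and apply Lemma 2. For each $v\in\partial A$, mark one member of $\mathcal P$ incident with $v$.

Call $U\subseteq E$ a *bundle* if it is a union of unmarked members of the extended partition, with $|U\cap A|\le\ell$ and $\lambda(U)\le2k$.

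A bundle contains only $O(1)$ members of $\mathcal P$. To see this, suppose that $v\in\partial(U\cap A)$ is interior to $U$. Then $v\in\partial A$, and its marked member lies in $U$, a contradiction. Hence $\lambda(U\cap A)\le2k$. Lemma 1 splits $U\cap A$ into $O(1)$ clusters with at most $\ell$ arcs each. By $\ell$-maximality, each of them is a single member.

It remains to cover $E$ by $O(b(1+m))$ bundles and single members. Call a node $B$ *heavy* if $\tilde B$ contains a marked member or more than $\ell$ arcs of $A$. If the root is not heavy, then $E$ is a bundle and we are done.

Otherwise, the heavy nodes form a subtree containing the root. The *load* of a heavy node $B$ is $\tilde B$ minus the sets $\tilde B'$ of its heavy children. The loads partition $E$. Call $B$ *plain* if it has exactly one heavy child and its load contains no marked member and at most $\ell$ arcs of $A$. Call the other heavy nodes *exceptional*.

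At most $m$ loads contain a marked member or more than $\ell$ arcs of $A$. These include the loads of all leaves of the heavy subtree. That subtree therefore has at most $m$ branching nodes, so at most $2m$ nodes are exceptional. The load of each consists of at most $b$ hosted members and at most $b$ bundles, one for each child that is not heavy.

The plain nodes form at most $2m$ paths, each ending just above an exceptional node. Along each path, greedily combine consecutive loads while they contain at most $\ell$ arcs of $A$. Each resulting set has the form $\tilde B\setminus\tilde B'$, so it is a bundle. Two consecutive bundles together contain more than $\ell$ arcs of $A$. The paths thus contribute at most $2m+2|A|/\ell$ bundles. ∎

### D. Locate

**Lemma 3 (Anchors).** *There is a set $\Gamma$ of $O(g)$ states such that the first copy of every cluster with at least two arcs has an interior state in $\Gamma$.*

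*Proof.* Classify the occurrences in the competitor by their machine and by which ports are boundary states. Each machine has at most $2^k$ classes. Occurrences in one class are arc-disjoint, and the natural isomorphism makes them copies of each other.

Declare the following occurrences in each class *special*:

1. the occurrence, if any, that contains $s$ other than as one of its ports;
2. for each arc $f$ of the machine's flattening whose tail is a port, the occurrence in which $f$ has the least key.

A class has at most $k\sigma+1$ special occurrences. Let $\Gamma$ consist of their own states, so that $|\Gamma|\le2^k(k\sigma+1)g$.

Let $B$ be an occurrence that is not special, and let $e\in B$. We claim that $e$ has a counterpart with a smaller key in another occurrence of the class. Consider the trajectory of $\mathrm{key}(e)$. Its longest final segment within $B$ begins with an arc $f$ whose tail is a port. Write $\mathrm{key}(e)=uw$, where the trajectory of $u$ ends with this traversal of $f$.

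In the special occurrence for $f$, its counterpart $f'$ satisfies $\mathrm{key}(f')<\mathrm{key}(f)\le u$. The trajectory of $\mathrm{key}(f')w$ ends with the counterpart of $e$, and this word precedes $uw$. This proves the claim.

Now let $B$ be the lowest occurrence containing $R^*$. If $B$ were not special, the claim would give a copy of $R$ in which the image of $e_R$ has a smaller key. So $B$ is special. The connected set $R^*$ has at least two arcs and therefore meets two children of $B$. The Observation gives an interior state in $\Gamma$. ∎

We use the following standard theorem on important separators [15], [16]. Let $v,t$ be nonadjacent vertices of a graph, and let $p\ge0$. There is a family of at most $4^p$ vertex separators between $v$ and $t$, each of size at most $p$, with this property: for every $v$–$t$ separator $S$ of size at most $p$, some member $S'$ leaves reachable from $v$ every vertex that $S$ leaves reachable.

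**Lemma 4 (cf. [14]).** *Let $R_1,\dots,R_m$ be clusters with a common interior state $v$. Suppose that each $R_i$ has an arc $e_i$ lying in no other $R_j$. Then $m\le(2k+1)4^{2k+1}$.*

*Proof.* Form the undirected incidence graph, whose vertices are the states and arcs of $M$. Add a vertex $t$ adjacent to $e_1,\dots,e_m$.

The set $S_i=\partial R_i\cup\{e_i\}$ separates $v$ from $t$ and has size at most $p=2k+1$. Since $R_i$ is connected, $e_i$ has a neighbour that is reachable from $v$ when $S_i$ is removed. This neighbour stays reachable when the corresponding member $S_i'$ of the family is removed instead. As $e_i$ is adjacent to $t$, it must belong to $S_i'$. The members of the family contain at most $p4^p$ vertices in total. ∎

**Proof of Proposition 4.** Choose an inclusion-minimal subfamily of the first copies with the same union. Each member has an arc that lies in no other member. By Lemma 3, each also has an interior state in $\Gamma$. By Lemma 4, each state of $\Gamma$ serves only $O(1)$ members. ∎

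### E. Assemble

**Proof of Theorem 1.**

*Number of pieces.* Let $1\le j<L$. By Proposition 4, $G_j$ is a union of $O(g)$ clusters with at most $2^j$ arcs each. Hence $|G_j|=O(g2^j)$ and $\lambda(G_j)=O(g)$. These bounds also hold for $G_L=E$. Proposition 3 gives
$$|\mathcal R_j|=O(bg)\qquad\text{for all }j.\tag{6}$$

*Correctness and width.* Carried subtrees are cluster trees, since copies of clusters are clusters. Their roots and the remaining single arcs partition $E$. As $E$ is a cluster with at most $2^L$ arcs, phase $L$ of Step 3 ends with the single root $E$.

The roots are $2^{i-1}$-maximal at the start of phase $i$; for $i=1$ this is trivial. A node $A$ created in that phase therefore satisfies $2^{i-1}<|A|\le2^i$, and its children form a $2^{i-1}$-maximal partition of $A$. By Proposition 3, it has $O(b)$ children. Carried nodes inherit this bound.

The machine of a leaf has the endpoints of its arc as own states. For any other node $A$, the own states are the boundary states of its children, which include $\partial A$. Children can share only boundary states. By induction, the machine of $A$ therefore flattens to the graph of $A$, with ports $\partial A$. Thus $H$ decomposes $M$, has at most $2k$ ports per machine, and has width $O(b)$.

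*Depth.* We claim that each node $A$ of $T_j$ has height at most $\lceil\log|A|\rceil+j$, where leaves have height zero. We use induction on $j$ and on the phase. A carried node or a leaf even satisfies the bound with $j-1$ in place of $j$.

A node created in phase $i$ has $\lceil\log|A|\rceil=i$. Each child is carried, is a leaf, or was created in an earlier phase. In every case the child has height at most $i+j-1$. The claim follows, and every $T_j$ has height at most $2L$.

*Size.* Let $R\in\mathcal R_j$ with $|R|\ge2$. A maximal node of $T_{j-1}$ inside $R^*$ has a parent containing arcs both in and outside $R^*$. This parent is connected, so some state of $\partial R^*$ is interior to it. The nodes having a given state in their interior lie on one path from the root. Hence there are at most $2k(2L+1)$ such parents, and only $O(bL)$ subtrees are carried to $R$.

By (6), the number $p_j$ of initial roots inside $G_j$ in round $j$ of Step 3 is $O(b^2gL)$. The nodes created inside $G_j$ in that round form a forest over these roots, and each has at least two children. Their machines, together with those of the new leaves inside $G_j$, have total size $O(p_j)$.

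Every node of $T_j$ contained in $G_j$ is either one of these new nodes or is carried from a node of $T_{j-1}$ contained in $G_{j-1}$. Since $G_L=E$, induction shows that $H$ needs no other machines. Therefore
$$\mathrm{size}(H)=O\Big(\sum_{j=1}^Lp_j\Big)=O(b^2gL^2).$$

*Running time.* To enumerate all sets with $\lambda\le2k$, guess the boundary $X$ and link arcs that share a state outside $X$. The set must be a union of the resulting classes. The argument for (3) bounds the number of classes by $\sigma(|X|+1)$. So there are $n^{O(k)}$ such sets. The same list suffices to test well-linkedness, and hence to list all clusters and to run Merge.

Every arc of a cluster $R$ is reachable within $R$ from $\partial R\cup\{s\}$. By determinism, an isomorphism onto a copy is determined by the images of at most $2k+1$ states. All of them can be tried in time $n^{O(k)}$. Keys are computed by breadth-first search. Finally, Algorithm 1 performs polynomially many of these operations, on trees with fewer than $2n$ nodes. ∎

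### F. A Single Start State

**Lemma 5.** *An HiMM of width at most $b$ decomposes $M$ if and only if there is a tree of modules with root $Q$ and singleton leaves in which each non-leaf node is partitioned by at most $b$ children.*

*Proof.* The flat states nested in an occurrence of a machine form a module [1, Proposition 2]. This gives one direction.

Conversely, turn each non-leaf node $S$ into a machine whose states are its children. Its start state is the child containing the entrance of $S$. If the $a$-arcs leaving a child $C$ have their common target in $S$, add an $a$-transition with their common cost from $C$ to the child containing that target. Keep the self-loops of singleton children, and leave all other transitions undefined.

Consider an arc of $M$ that is not a self-loop. Its input is passed upwards until it reaches the lowest node containing both endpoints. The target is the entrance of a child of that node, so the descent through start states ends there. The cost is correct by the module conditions.

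If $\delta(q,a)$ is undefined, then no $a$-arc leaves any module containing $q$. The input therefore remains unsupported at every level. ∎

**Proof of Theorem 2.** Let $S$ be a module with entrance $v$. For each input $a$, let $t_a$ be the target of the $a$-arcs leaving $S$, if there are any. Then $S$ is exactly the set reachable from $v$ without using an $a$-arc into $t_a$ for any $a$. Hence there are at most $|Q|(|Q|+1)^\sigma$ modules, and they can be listed.

Fix a spanning tree of $M$ directed away from $s$. Each module is a connected part of this tree, rooted at its entrance. For a threshold $b$, call a module *good* if it is a singleton or can be partitioned into at most $b$ smaller good modules. By Lemma 5, we must decide whether $Q$ is good.

Process the modules $S$ by increasing size. For $v\in S$, let $f(v)$ be the least number of good modules, each a proper subset of $S$, that partition the descendants of $v$ in $S$, including $v$. Then
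$$f(v)=1+\min_B\sum_{u\in S\setminus B,\ \mathrm{parent}(u)\in B}f(u),$$
where $B$ ranges over the good modules $B\subsetneq S$ with entrance $v$. Evaluate this recurrence from the leaves upwards. A non-singleton $S$ is good exactly when the value at its entrance is at most $b$. Trying all $b\le|Q|$ and storing the minimisers yields an optimal HiMM. ∎

**Proof of Theorem 3.** A proposed module can be checked in polynomial time. For hardness, take a 3-SAT formula. We construct an MM with the following states:

- a start state $r$, and states $r',z_1,z_2$;
- one state for each literal;
- states $y_C,w_{C,1},w_{C,2},w_{C,3}$ for each clause $C$;
- $t$ padding states.

Add the following arcs, each with an input of its own:

- from $r$ to every other state;
- from $r'$ to every state other than $r$ and $r'$;
- to each $z_i$ from every other state;
- from the $i$-th literal of $C$ to $w_{C,i}$, for each $C$ and $i$.

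For each variable $x$, add one input with arcs $x\to z_1$ and $\bar x\to z_2$. For each clause $C$, add one input with arcs $r\to w_{C,1}$ and $r'\to y_C$, and another with arcs $y_C\to w_{C,2}$ and $r\to w_{C,3}$. All remaining transitions are self-loops, and all costs equal one.

Suppose that $S$ is a nontrivial module. It contains $r$, since otherwise all its states would be entrances. Thus $r$ is its entrance, and $S$ contains all predecessors of its other states. It follows that $r'\in S$. Since $S\ne Q$, it also follows that $z_1,z_2\notin S$.

The input of a variable $x$ now prevents both $x$ and $\bar x$ from belonging to $S$. The first input of a clause $C$ forces $w_{C,1}\in S$ or $y_C\in S$. In the latter case, the second input forces $w_{C,2}\in S$ or $w_{C,3}\in S$. So $S$ contains some $w_{C,i}$, and hence the $i$-th literal of $C$. The literals in $S$ therefore extend to a satisfying assignment.

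Conversely, take a satisfying assignment and choose a true literal, at position $i(C)$, in each clause $C$. Let $S$ contain $r$, $r'$, all true literals, each $w_{C,i(C)}$, and each $y_C$ with $i(C)\ne1$. Then $r$ is the only entrance, and at most one arc per input leaves $S$. Thus $S$ is a nontrivial module. It remains a module when the padding states are added one at a time.

Let $u$ be the number of non-padding states. If the formula is satisfiable, these nested modules and Lemma 5 give an HiMM of width at most $u$. Otherwise all modules are trivial, and every decomposition has width $|Q|$. Choosing $t=\lceil u^{1/\varepsilon}\rceil$ ensures $u\le|Q|^\varepsilon$ and completes the proof. ∎
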